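# Probabilities of Causation: Root Laws for Bounds from Small Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation (PoCs) must often be bounded from data on a single subpopulation. Xie and Li showed that, without structural assumptions, a subpopulation of size $p$ narrows the population bounds by $O(p)$ and says nothing about the remaining individuals. In this paper, we ask how much such a subpopulation can reveal when the population follows a causal diagram but the subpopulation is selected in an arbitrary way. We show that the gain in the upper bounds can be a root of $p$, and that it transports to the individuals without data. For binary mediator chains, including the front-door diagram, we derive a closed-form bound on the probability of necessity and sufficiency (PNS). For the probabilities of necessity and of sufficiency, we determine the best possible rate in every diagram. It is $p^{1/\tau}$, where $\tau$ is the value of a linear program over certain cuts of the diagram. We also determine the best rate for PNS in three classes of diagrams.

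## 1 Introduction

Many decisions depend on whether a treatment made the difference for an individual. Pearl [1999] formalized this through the probability of necessity (PN), the probability of sufficiency (PS), and the probability of necessity and sufficiency (PNS). These quantities are rarely identifiable, and Tian and Pearl [2000] bounded them tightly using experimental and observational data. Mediators and covariates can narrow the bounds [Dawid et al., 2019, Mueller et al., 2022, Shu et al., 2026, Xie and Li, 2026].

These results use data that represent the target population. Xie and Li [preprint] instead considered data on the treatment and the outcome in a subpopulation $c$ of known size $p$. Their bounds for the population lie within $O(p)$ of $[0,1]$, and their bounds for the complement $c'$ are exactly $[0,1]$. They left the use of causal structure for future work.

The usual way to obtain transport is to assume that $c$ and $c'$ share some mechanisms [Pearl and Bareinboim, 2011]. We make no assumption of that kind. We assume a diagram for the population as a whole and let membership in $c$ depend on every latent variable. We then ask: *how fast can the information in a subpopulation grow with its size?*

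### 1.1 Motivating Example

Suppose that a vaccine acts only through an antibody response, and that data come from a volunteer registry covering 4% of the population. The manufacturer claims that almost everyone outside the registry benefits. Since nothing is known about who volunteers, the claim appears impossible to test.

Now suppose that, in the population, the antibody mechanism is independent of the disease mechanism. The registry contains people in whom both mechanisms act against the claim: their antibody status differs from their vaccination status, and their health differs from their antibody status. If these people make up 1% of the population, then at least one of the two failures has a rate of at least $\sqrt{1\%}=10\%$. The registry is too small to hold that many people, so some of them are outside it.

In this paper, we turn this argument into tight bounds and determine which root a diagram produces.

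## 2 Preliminaries and Related Work

In this section, we fix the notation and review the closest results. We use structural causal models (SCMs) [Pearl, 2009] and ignore sampling error.

A causal diagram $G$ is an acyclic graph on endogenous variables $V$ and mutually independent exogenous roots. Each endogenous variable has a finite state space containing $0$ and $1$, one private exogenous parent, and possibly shared exogenous parents. Exogenous state spaces are unrestricted. For $K\subseteq V$, let $N(K)$ be the set of exogenous parents of $K$. The *c-components* are the classes of variables connected through shared exogenous parents.

The treatment $X$ and the outcome $Y$ are binary. We write $x,y$ for the value $1$ and $x',y'$ for the value $0$. We assume that there is a directed path from $X$ to $Y$. Let $M$ be the set of variables other than $X$ on such paths.

**Definition 2.1 (Probabilities of Causation).**
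$$\text{PNS}=P(y_x,y'_{x'}),\quad \text{PN}=P(y'_{x'}|x,y),\quad \text{PS}=P(y_x|x',y'),\quad \text{ETT}=P(y_x|x').$$
The $c'$-specific quantities are obtained by also conditioning on $c'$. A unit *benefits* if $Y_x=1$ and $Y_{x'}=0$.

The exogenous parents of $V_i$ determine its *response function* $R_i$, which maps the values of its endogenous parents to its own value [Balke, 1995]. We call $R=(R_i)_i$ the *type* of a unit. Let $\mu$ be its distribution and $T$ the number of possible types.

Given the data of $c$, Xie and Li [preprint] obtained
$$\text{PNS}\le 1-\max\left\{\begin{array}{c}P(y'_x,c),\quad P(y_{x'},c),\quad P(x,y',c)+P(x',y,c),\\ P(y'_x,c)+P(y_{x'},c)-P(x,y',c)-P(x',y,c)\end{array}\right\}.\tag{1}$$
This bound is never below $1-p$.

Dawid et al. [2019] bounded PoCs in unconfounded binary chains with population data. We use their observation that $X$ affects $Y$ exactly when every link of the chain transmits. Counterfactual bounds in a given diagram can be computed numerically [Zhang et al., 2022], including under selection bias [Zaffalon et al., 2022, Duarte et al., 2024]. Gabriel et al. [2022] gave symbolic bounds on causal effects for a known sampling fraction. Evans and Didelez [2015] used population independences to undo selection that depends on a specified set of variables, and this is the closest precedent for our idea. To our knowledge, no earlier work determines the rate in $p$ under unrestricted selection.

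We need one inequality, which Renou et al. [2019] applied to networks with independent sources.

**Theorem 2.2** [Finner, 1992]**.** *Let each event $E_K$ in a finite family be determined by a subset $N(K)$ of finitely many independent variables. If weights $w_K>0$ satisfy $\sum_{K:\,U\in N(K)}w_K\le1$ for every variable $U$, then $P(\bigcap_K E_K)\le\prod_K P(E_K)^{w_K}$.*

## 3 Main Results

We first formulate the problem and then present the results by the kind of data available for $c$. No individual-level data of $c'$ are used. The proofs are in Appendix A.

### 3.1 Problem Formulation

The population follows an SCM with diagram $G$. Membership is a variable $C$ that may depend arbitrarily on the exogenous variables and does not enter the structural equations. In particular, $C$ is not a descendant of $X$. If the trait that defines $c$ is itself a cause of several variables, it must appear in $G$ as their common cause.

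We know $p=P(c)$, and $c$ may be divided into strata $c_1,\dots,c_m$. The *data* $\mathcal D$ consist of the proportions $P(c_j|c)$ and any observational or experimental distributions within the strata. We require only that some joint distribution of stratum and type generates $\mathcal D$. No independence is required inside $c$. A population model is *compatible* with $(\mathcal D,p)$ if some choice of $C$ reproduces both.

**Lemma 3.1.** *(a) If $\mathcal D$ is the observational distribution $P(V|c)$, then a model is compatible exactly when $P(v)\ge P(v,c)$ for all $v$. (b) If $\mu(r)\ge p$ for every type $r$, then the model is compatible with all data of size $p$.*

For a quantity $Q$, define the *gain* and the *best gain* by
$$\Delta_Q(\mathcal D,p)=1-\sup\{Q:\text{compatible models}\},\qquad \Delta^*_Q(p)=\sup_{\mathcal D}\Delta_Q(\mathcal D,p).$$
Thus $1-\Delta_Q$ is the tight upper bound. As in Xie and Li [preprint], the denominators of PN, PS, and ETT are known. We denote the relevant one by $\gamma\in(0,1)$. Asymptotic statements refer to $p\to0$, with $G$, the state spaces, $\gamma$, and any specified data held fixed.

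Each population quantity is a weighted average of its versions for $c$ and $c'$. Therefore,
$$|\text{PNS}-c'\text{-PNS}|\le p,\qquad |\text{PN}-c'\text{-PN}|\le p/\gamma,\qquad |\text{PS}-c'\text{-PS}|\le p/\gamma.\tag{2}$$
Hence every gain of order $p^{1/\kappa}$ with $\kappa>1$ transports to $c'$ with the same order.

### 3.2 Only Observational Data of $c$ Are Available

Consider a binary chain $X=V_0\to V_1\to\dots\to V_n=Y$ with arbitrary latent confounding. Let $D_1,\dots,D_k$ be the c-components that remain after deleting $X$. Let $S_j$ be the parity of the number of variables $V_i\in D_j$ with $V_i\ne V_{i-1}$, and define
$$q=\min\{P(S=s,\,c):\ s\in\{0,1\}^k\text{ has an even number of zeros}\}.$$
Below, $(z)_+=\max\{z,0\}$.

**Theorem 3.2.** *Given such a chain and the distribution $P(V,c)$, we have*
$$\text{PNS}\le B=\frac{1+\left(1-2q^{1/k}\right)_+^{\,k}}{2},\qquad c'\text{-PNS}\le\frac{B}{1-p}.\tag{3}$$
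*If $P(V|c)$ is strictly positive, then $\Delta_{\rm PNS}=\Theta(p^{1/k})$. If in addition $k=n$, then $B$ is the tight upper bound on PNS for all sufficiently small $p$.*

*More precisely, let $k=n$, let $s^*$ attain $q$, and let $\varepsilon=q^{1/n}\in(0,1/2]$. Then $B$ is tight whenever, for all $a$ and $s$,*
$$P(X=a,S=s,c)\le P(X=a\,|\,S=s^*,c)\,\varepsilon^{\,n-h}(1-\varepsilon)^{h},\tag{4}$$
*where $h$ is the Hamming distance between $s$ and $s^*$.*

For $k=1$ and $q\le1/2$, Equation 3 is the observational term of Equation 1. For the front-door diagram $X\to Z\to Y$, $X\leftrightarrow Y$, it gives
$$\text{PNS}\le 1-2\sqrt q+2q,\qquad q=\min\{P(X=Y=Z,c),\ P(X=Y\ne Z,c)\},\tag{5}$$
whenever $q\le1/4$.

The phenomenon extends to nonbinary mediators, parallel paths, and covariates. Let $W$ be the set of ancestors of $Y$ outside $M\cup\{X\}$, and put $L_0=\{X\}$. We say that $G$ has $k$ *stages* if $M$ has a partition $L_1,\dots,L_k$ with $Y\in L_k$ such that:

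- the endogenous parents of $L_j$ lie in $W\cup L_{j-1}\cup L_j$;
- no c-component of the subdiagram on $W\cup M$ meets two of the sets $L_j$.

**Theorem 3.3.** *Given a diagram with $k$ stages and the distribution $P(V,c)$, we have*
$$\text{PNS}\le1-\frac1{2T}\Big(\min_v P(v,c)\Big)^{1/k}.$$
*If some directed path from $X$ to $Y$ has $k$ edges, then $\Delta_{\rm PNS}=\Theta(p^{1/k})$ for all data that include a strictly positive $P(V|c)$.*

### 3.3 With Additional Experimental Data for $c$

We now allow arbitrary diagrams and arbitrary data, including stratified experiments on the mediators. The best gain then measures the limit of what a subpopulation of size $p$ can reveal.

**Definition 3.4 (Cuts and Exponents).** A set $K\subseteq V$ is a *cut* if every directed path from $X$ to $Y$ meets $K\setminus\{X\}$. Let $A(K)$ be the set of endogenous variables from which $X$ or $Y$ is reached by a directed path, possibly of length zero, with no vertex in $K$. A cut is *sealed* if $N(K)\cap N(A(K))=\emptyset$.

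For a family $\mathcal K$ of nonempty sets of variables, assign weights $t_U$ to the exogenous variables and let
$$\operatorname{cov}(\mathcal K)=\min\Big\{\sum_U t_U:\ t\ge0,\ \sum_{U\in N(K)}t_U\ge1\text{ for all }K\in\mathcal K\Big\}.\tag{6}$$
Define $\tau=\operatorname{cov}(\text{sealed cuts})$ and $\sigma=\operatorname{cov}(\text{cuts})$. Define $\rho$ as the minimum, over directed paths $\pi$ from $X$ to $Y$, of $\operatorname{cov}(\{\{V_i\}:V_i\in\pi,\ V_i\neq X\})$.

The set $\{X,Y\}$ is always a sealed cut, and every cut meets every path. Hence $1\le\tau\le\sigma\le\rho$.

For a configuration $v$ of $V$, let
$$I(v)=\sum_{j}\Big(P(c_j)-\sum_i\sum_a P\big((V_i)_a\ne v_i,\ c_j\big)\Big)_+,$$
where $a$ ranges over the settings of the endogenous parents of $V_i$. This quantity is computed from experiments in $c$. By the union bound, it is at most the probability that every $R_i$ is the constant function $v_i$.

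**Theorem 3.5.** *Given any causal diagram $G$, both PN and PS are at most $1-\frac1T\big(\min_v I(v)\big)^{1/\tau}$. No data yield a better rate, and*
$$\Delta^*_{\rm PN}(p)=\Theta(p^{1/\tau}),\qquad \Delta^*_{\rm PS}(p)=\Theta(p^{1/\tau}).$$

Note that unsealed cuts do not count. If a cut shares a latent cause with the variables that follow it, those variables can react to its failure. They can then switch off $X$ or $Y$, which removes the unit from the event that PN conditions on. PNS has no conditioning event, so every cut contributes to it.

**Theorem 3.6.** *Given any causal diagram $G$, we have $\text{PNS}\le1-\big(\sum_vI(v)\big)^{1/\sigma}$ and*
$$\Omega(p^{1/\sigma})\le\Delta^*_{\rm PNS}(p)\le O(p^{1/\rho}).$$
*The two exponents agree if there is only one directed path from $X$ to $Y$. They also agree if no exogenous variable has two children in $M$, in which case both equal the length of a shortest directed path from $X$ to $Y$.*

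In a third class of diagrams, the exponent for PNS can differ from $\sigma$. Give each c-component $D$ a weight $t_D\ge0$, and write $t(\mathcal F)$ for the total weight of a collection $\mathcal F$ of components. Let $\beta$ be the least total weight of all components subject to
$$\max\{t(\mathcal F_0),\,t(\mathcal F_1)\}\ge1\quad\text{whenever the variables in }\mathcal F_0\cup\mathcal F_1\text{ form a cut.}\tag{7}$$

**Theorem 3.7.** *Suppose that each variable has at most one shared exogenous parent. Suppose also that each variable in $M\setminus\{Y\}$ has at least $2^\Lambda$ states, where $\Lambda$ is the number of directed paths from $X$ to $Y$. Then $\Delta^*_{\rm PNS}(p)=\Theta(p^{1/\beta})$.*

Condition 7 and the two-world argument in the proof are adapted from reliable communication through faulty networks [Dolev, 1982, Kumar et al., 2002].

**Proposition 3.8.** *Every rational number at least $2$ is the value of $\tau=\sigma$ for some diagram. There is a diagram satisfying the graphical condition of Theorem 3.7 with $\tau=\sigma=5/2$ and $\beta=3$.*

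The remaining bounds show no root behavior.

**Proposition 3.9.** *Given any diagram and any data, the tight lower bounds on PNS, PN, PS, and ETT are $O(p)$, and the tight upper bound on ETT is $1-O(p)$.*

## 4 Example

Let us return to the vaccine registry, with $p=0.04$ and the front-door diagram. Let $x$ denote vaccination, $z$ an antibody response, and $y$ remaining healthy. Table 1 uses the observational $(X,Y)$ counts of Xie and Li [preprint] with a hypothetical split by $Z$.

Table 1: Counts per 1000 registry members.

| | $z,y$ | $z',y$ | $z,y'$ | $z',y'$ |
|---|---|---|---|---|
| $x$ | 15 | 15 | 109 | 109 |
| $x'$ | 125 | 126 | 235 | 266 |

We have $q=0.04\times\min\{0.281,0.250\}=0.01$. Equation 5 gives $\text{PNS}\le0.82$, and Condition 4 holds, so this bound is tight. Moreover, $c'\text{-PNS}\le0.855$. At least 14.5% of the people outside the registry do not benefit, however the volunteers were selected.

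In comparison, the observational term of Equation 1 gives $\text{PNS}\le0.9813$. No experimental result can bring Equation 1 below $0.96$, and the corresponding bound on $c'$-PNS is $1$.

## 5 Numerical Results

Table 2 evaluates Equation 3 for chains with $k=n$ and uniform $P(V|c)$. Condition 4 holds in every entry, so all values are tight. The column $n=1$ is also the observational term of Equation 1 for every $n$.

Table 2: Tight upper bounds on PNS.

| $p$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| 0.1 | 0.9500 | 0.7338 | 0.5769 | 0.5183 |
| 0.01 | 0.9950 | 0.9050 | 0.7415 | 0.6093 |
| 0.001 | 0.9995 | 0.9689 | 0.8645 | 0.7285 |

Table 3 compares the rates given by Theorems 3.2, 3.5, and 3.6. Its last row shows that experiments can improve the rate, and that PNS and PN can have different rates.

Table 3: Order of the gain for binary variables.

| Diagram | PNS, positive observational data | PNS, best data | PN and PS, best data |
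|---|---|---|---|
| $X\to Y$, $X\leftrightarrow Y$ | $p$ | $p$ | $p$ |
| Front-door | $p^{1/2}$ | $p^{1/2}$ | $p^{1/2}$ |
| Unconfounded chain with $n$ links | $p^{1/n}$ | $p^{1/n}$ | $p^{1/n}$ |
| $X\to Z_1\to Z_2\to Y$, with a separate confounder for each pair in $\{Z_1,Z_2,Y\}$ | $p$ | $p^{2/3}$ | $p$ |

## 6 Conclusion

In this paper, we studied how much an arbitrarily selected subpopulation can reveal about PoCs when the population follows a causal diagram. The upper bounds can improve by a root of the subpopulation's size, and this improvement transports to the rest of the population. We determined the best root for PN and PS in every diagram, and for PNS in three classes of diagrams.

The results have limits. They rely on exact independence of the exogenous variables in the population and on measuring the mediators in $c$. The rates in Section 3.3 are attained by favorable, finely stratified experimental data, whereas those in Section 3.2 hold for every strictly positive observational distribution. We have not optimized the constants involving $T$. For PNS outside the three classes, we have only confined the best rate between $p^{1/\sigma}$ and $p^{1/\rho}$. Closing this gap, and finding the observational rate in general diagrams, remain open.

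## References

A. Balke. *Probabilistic counterfactuals: semantics, computation, and applications*. PhD thesis, UCLA, 1995.

P. Dawid, M. Humphreys, and M. Musio. Bounding causes of effects with mediators. arXiv:1907.00399, 2019.

D. Dolev. The Byzantine generals strike again. *Journal of Algorithms*, 3(1):14–30, 1982.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. UAI, 2015.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

E. Friedgut and J. Kahn. On the number of copies of one hypergraph in another. *Israel Journal of Mathematics*, 105:251–256, 1998.

E. E. Gabriel, M. C. Sachs, and A. Sjölander. Causal bounds for outcome-dependent sampling in observational studies. *Journal of the American Statistical Association*, 117, 2022.

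M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan. On perfectly secure communication over arbitrary networks. PODC, 2002.

S. Mueller, A. Li, and J. Pearl. Causes of effects: Learning individual responses from population data. IJCAI, 2022.

J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121:93–149, 1999.

J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. AAAI, 2011.

M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters*, 123:070403, 2019.

X. Shu, Z. Lei, and A. Li. General probabilities of causation with causal knowledge. arXiv:2608.12657, 2026.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

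Y. Xie and A. Li. Probabilities of causation: Bounds from incomplete and subpopulation data. Preprint.

Y. Xie and A. Li. Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503, 2026.

M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Bounding counterfactuals under selection bias. arXiv:2208.01417, 2022.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. ICML, 2022.

## A Technical Appendices

### A.1 Proof of Lemma 3.1 and Common Tools

In (a), necessity is clear. For sufficiency, place a unit whose factual configuration is $v$ in $c$ with probability $P(v,c)/P(v)$.

In (b), let $\nu$ be a distribution of stratum and type that generates $\mathcal D$. Place a unit of type $r$ in $c_j$ with probability $p\,\nu(c_j,r)/\mu(r)$. These probabilities sum over $j$ to at most $1$, and they reproduce $(\mathcal D,p)$. ∎

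We use three further tools.

**Covering inequality.** Suppose that $E_K$ is determined by $N(K)$ for each $K\in\mathcal K$. The dual of Program 6 supplies weights for Theorem 2.2 with total $\operatorname{cov}(\mathcal K)$. Hence
$$P\Big(\bigcap_KE_K\Big)\le\Big(\max_KP(E_K)\Big)^{\operatorname{cov}(\mathcal K)}.\tag{8}$$

**Favorable data.** Let $\mathcal D^\circ$ have one stratum of size $p/T$ for each type $r$. In that stratum, the experiments on the parents of each variable give the deterministic results prescribed by $r$. These data force $\mu(r)\ge p/T$ for every $r$, and they give $I(v)\ge p/T$ for every $v$.

**Flags.** In our constructions, exogenous variables carry independent binary *flags*. A *wild* variable draws its response function uniformly, using its private exogenous parent and independently of everything else. If all variables are wild with probability at least $Tp$, then Lemma 3.1(b) applies. Choosing the flag probabilities as powers given by a fractional cover follows the standard extremal construction for inequalities such as Equation 8 [Friedgut and Kahn, 1998].

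### A.2 Proof of Theorem 3.2

**Validity.** Each $R_i$ with $i\ge1$ copies its input, flips it, or is constant. Call $D_j$ *intact with parity $b$* if none of its response functions is constant and the number of flips has parity $b$. Let $\theta_j(b)$ be the probability of this event. These events are independent across $j$. A unit benefits exactly when all components are intact and their parities have an even sum. Thus
$$\text{PNS}=\sum_{b\text{ of even sum}}\ \prod_j\theta_j(b_j)=\frac12\prod_j\big(\theta_j(0)+\theta_j(1)\big)+\frac12\prod_j\big(\theta_j(0)-\theta_j(1)\big).$$

Let $b_j^*$ maximize $\theta_j$, and put $e_j=1-\theta_j(b_j^*)$. If some $e_j\ge1/2$, then $\text{PNS}\le1/2$, because the other parities determine the required $b_j$. If $b^*$ has an odd sum, then the second product is nonpositive, and again $\text{PNS}\le1/2$. Since $B\ge1/2$, we may exclude both cases.

We have $\theta_j(1-b_j^*)\le e_j$. The first expression for PNS is increasing in every $\theta_j(b)$, so
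$$\text{PNS}\le\frac12+\frac12\prod_j(1-2e_j).$$

The vector $s=\mathbf 1-b^*$ has an even number of zeros. On the event $S=s$, no $D_j$ is intact with parity $b_j^*$. Therefore $q\le P(S=s)\le\prod_je_j$. Let $\bar e<1/2$ be the mean of the $e_j$. Two applications of the AM–GM inequality give
$$\prod_j(1-2e_j)\le(1-2\bar e)^k\le(1-2q^{1/k})^k.$$
This proves the first bound. The second follows from $\text{PNS}\ge(1-p)\cdot c'\text{-PNS}$.

**Rate.** We have $1-B\ge q^{1/k}$ when $q^{1/k}\le1/2$, and $q\ge p\min_vP(v|c)$. Hence the gain is $\Omega(p^{1/k})$.

For the converse, choose a spanning tree of each $D_j$ whose edges join variables with a common exogenous parent. Give each tree edge an independent fair bit, carried by that parent. Give one variable in each $D_j$ a private bit that equals $1$ with probability $\delta=(2^{n-k+1}p)^{1/k}$. For small $p$, we have $\delta\le1/2$. Let $X$ be a fair coin, and let $V_i$ be the sum modulo $2$ of $V_{i-1}$ and the bits incident to $V_i$.

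Then $S_j$ equals the private bit of $D_j$. Given $S_j$, the pattern of flips in $D_j$ is uniform among the patterns of that parity. Consequently, $P(v)\ge2^{-(n-k+1)}\delta^k=p$ for all $v$. The model is compatible by Lemma 3.1(a), and $\text{PNS}\ge1-k\delta$.

**Tightness.** Let $k=n$. Take $X,S_1,\dots,S_n$ independent, with $X$ distributed as $P(X|S=s^*,c)$ and $P(S_i=s_i^*)=\varepsilon$. Set $V_i=V_{i-1}\oplus S_i$. The right side of Condition 4 is then $P(X=a,S=s)$, so the condition implies compatibility.

Since $s^*$ has an even number of zeros, a unit benefits exactly when $S_i=s_i^*$ for an even number of indices. This event has probability $B$.

Finally, Condition 4 is an equality for $h=0$. For $h\ge1$ and strictly positive data, its right side has order $p^{(n-h)/n}$ and its left side is at most $p$. It therefore holds for small $p$. ∎

### A.3 Proof of Theorem 3.3

We may assume that $\text{PNS}\ge1/2$. Then some benefiting type $r$ has $\mu(r)\ge1/(2T)$. Under $r$ and $do(X=b)$, let $w$ be the value of $W$ and $\ell_j^b$ the value of $L_j$. The set $W$ contains its own endogenous parents, so $w$ does not depend on $b$. Put $b_j=j\bmod2$ and
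$$v^*=(w,\ \ell_0^{b_0},\ \ell_1^{b_1},\dots,\ell_k^{b_k}).$$

Partition $W\cup M$ into sets $H_j\supseteq L_j$, each a union of c-components of the subdiagram. Their response functions are independent. Let $E_j$ be the event that every variable in $H_j$ maps the $v^*$-values of its parents to its own $v^*$-value. Then
$$\min_vP(v,c)\le P(v^*)\le\prod_jP(E_j).$$

Suppose that $E_j$ holds and that all the other sets $H_i$ have their response functions from $r$. This has probability at least $P(E_j)/(2T)$. Under $do(X=b_{j-1})$, the set $W$ takes the value $w$, and each stage $i<j$ takes $\ell_i^{b_{j-1}}$. Stage $j$ takes $\ell_j^{b_j}$, and each later stage $i$ takes $\ell_i^{b_j}$. Hence $Y=b_j\ne b_{j-1}$, and the unit does not benefit.

Thus $P(E_j)\le2T(1-\text{PNS})$ for every $j$, which proves the bound. A path with $k$ edges gives $\rho\le k$, so the matching rate follows from Theorem 3.6. ∎

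### A.4 Proof of Theorem 3.5

Exchanging the labels $0$ and $1$ of $X$ and $Y$ turns PS into PN, so it suffices to treat PN.

**Validity.** There are at most $T$ configurations. Hence some $v$ with $v_X=v_Y=1$ has $P(v)\ge\gamma/T$. For a sealed cut $K$, define two events:

- $E_K$: every $V_i\in K$ has the constant response function $v_i$.
- $F_K$: every $V_i\in A(K)$ maps the $v$-values of its parents to $v_i$.

The events are independent because $K$ is sealed. Also, $P(F_K)\ge P(v)\ge\gamma/T$.

Suppose that both occur. The endogenous parents of $A(K)$ lie in $K\cup A(K)$. By induction, all variables in $K\cup A(K)$ take their $v$-values. In particular, $X=Y=1$.

We claim that also $Y_{x'}=1$. This is immediate if $Y\in K$. Otherwise, let $A'\subseteq A(K)$ consist of the variables with a directed path to $Y$ that avoids $K$. Since $K$ is a cut, $X$ is neither a member of $A'$ nor a parent of a member. The endogenous parents of $A'$ therefore lie in $A'\cup(K\setminus\{X\})$. By induction, $A'$ keeps its $v$-values under $do(x')$, which proves the claim.

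It follows that
$$\gamma(1-\text{PN})=P(x,y,y_{x'})\ge P(E_K)\,\gamma/T.$$
The intersection of all the $E_K$ has probability at least $I(v)$. Equation 8 gives $I(v)\le\big(T(1-\text{PN})\big)^\tau$, which is the stated bound. The data $\mathcal D^\circ$ then give a gain of $\Omega(p^{1/\tau})$.

**No data do better.** Let $t$ solve Program 6 for the sealed cuts, and let $g$ be the number of exogenous variables. Put
$$\eta=\min\{\gamma,(1-\gamma)/g\},\qquad\delta=(Tp/\eta^g)^{1/\tau}.$$
For small $p$, we have $\delta\le1$. Raise the flag of $U$ with probability $\eta\delta^{t_U}$, and define the mechanisms as follows.

- A variable is wild if the flags of all its exogenous parents are raised.
- Any other variable returns $1$ exactly when none of these flags is raised and all its endogenous parents equal $1$.
- To return $1$, a non-wild $X$ also needs a private coin of bias $\lambda$ to show heads.

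All flags are raised with probability $\eta^g\delta^\tau=Tp$, so the model is compatible with all data of size $p$. At $\lambda=0$, we have $P(x,y)\le\eta\le\gamma$. At $\lambda=1$, we have $P(x,y)\ge1-g\eta\ge\gamma$. By continuity, we may choose $\lambda$ with $P(x,y)=\gamma$.

Consider a unit with $X=Y=Y_{x'}=1$. Let $A$ be the set of variables that reach $X$ or $Y$ by a directed path consisting entirely of non-wild variables. Let $K$ be the set of wild variables that are $X$, $Y$, or parents of members of $A$. Tracing paths backward from their endpoints shows that $A(K)=A$.

A non-wild variable with value $1$ has no raised flag, and all its endogenous parents equal $1$. By backward induction from $X=Y=1$, no flag in $N(A)$ is raised. Every flag in $N(K)$ is raised, so $N(K)\cap N(A)=\emptyset$.

Suppose that some directed path from $X$ to $Y$ avoids $K\setminus\{X\}$. Tracing it backward shows that all its vertices after $X$ are non-wild. Under $do(x')$ they all return $0$, which contradicts $Y_{x'}=1$. Hence $K$ is a sealed cut.

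We have shown that every such unit has a sealed cut $K$ with all flags in $N(K)$ raised. For a fixed $K$, this has probability at most $\delta^{\sum_{U\in N(K)}t_U}\le\delta$. Therefore,
$$\gamma(1-\text{PN})\le2^{|V|}\delta=O(p^{1/\tau}).\qquad∎$$

### A.5 Proof of Theorem 3.6

For a cut $K$, let $E_K$ be the event that all response functions in $K$ are constant. On this event $Y_x=Y_{x'}$, so $P(E_K)\le1-\text{PNS}$. The intersection of the $E_K$ has probability at least $\sum_vI(v)$. Equation 8 proves the bound, and $\mathcal D^\circ$ gives a gain of $\Omega(p^{1/\sigma})$.

For the converse, take a path and weights $t$ that attain $\rho$. Put $\delta=(Tp)^{1/\rho}\le1$, and raise the flag of $U$ with probability $\delta^{t_U}$. Let $X$ and all variables off the path always be wild. Any other variable is wild if all its flags are raised. Otherwise, it returns $1$ exactly when its predecessor on the path equals $1$.

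All variables are wild with probability at least $\delta^\rho=Tp$, so the model is compatible with all data. Each path variable after $X$ is wild with probability at most $\delta$, and the unit benefits if none of them is. Hence $1-\text{PNS}\le|V|\delta$.

If the path is unique, each of its variables after $X$ forms a cut, so $\sigma\ge\rho$.

Finally, suppose that no exogenous variable has two children in $M$, and let $d$ be the directed distance from $X$ to $Y$. For $j=1,\dots,d$, the members of $M$ at directed distance $j$ from $X$ form a cut. These cuts have disjoint sets of exogenous parents, so $\sigma\ge d$. Unit weights on the private parents along a shortest path give $\rho\le d$. ∎

### A.6 Proof of Theorem 3.7

**The gain is attained.** Take a model compatible with $\mathcal D^\circ$, and let $\delta=1-\text{PNS}>0$. We may assume that $T\delta<1$. Let $m_D$ be the smallest probability of a joint response function of the component $D$. By independence, $\prod_Dm_D\ge p/T$. Let $r$ be a type with $\mu(r)\ge1/T$.

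Let $\mathcal F_0$ and $\mathcal F_1$ together form a cut. It suffices to verify Condition 7 for disjoint collections. Build configurations $v^0$ and $v^1$ in topological order, starting from $v^b_X=b$. For each $V_i\neq X$:

- if $V_i$ lies in neither collection, let $v_i^b$ be $r_i$ applied to its parents in $v^b$;
- if $V_i$ lies in $\mathcal F_b$, let both $v_i^0$ and $v_i^1$ be $r_i$ applied to its parents in $v^{1-b}$.

A disagreement between the configurations can travel from $X$ only through variables outside both collections. Hence $v_Y^0=v_Y^1$. Choose $b$ so that this common value is $1-b$.

Consider the type that is constant at the $v^b$-values on $\mathcal F_b$ and equals $r$ elsewhere. It produces $v^b$ under $do(X=b)$, so it does not benefit. Therefore,
$$\prod_{D\in\mathcal F_b}m_D\le T\delta.$$
Thus the weights $t_D=\log m_D/\log(T\delta)$ satisfy Condition 7. It follows that
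$$p/T\le\prod_Dm_D=(T\delta)^{\sum_Dt_D}\le(T\delta)^\beta,$$
and hence $\delta=\Omega(p^{1/\beta})$.

**No data do better.** Each component has an exogenous parent common to all its members. Let $t$ attain $\beta$, and put $\delta=(Tp)^{1/\beta}\le1$. Using that parent, make all of $D$ wild with probability $\delta^{t_D}$. The model is then compatible with all data.

Call a collection *light* if its weight is below $1$. Say that it *meets* a path if it contains a path variable other than $X$. A non-wild mediator stores one bit for each directed path from $X$ to $Y$ through it, copied from its predecessor on that path. The variable $X$ supplies its own value to every path, and surplus states are read as bit vectors in any fixed way. A non-wild $Y$ reads one bit for each path. It returns $1$ exactly when some light collection meets all paths that report $0$. The remaining mechanisms are arbitrary.

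Suppose that the collection $\mathcal F$ of wild components is light. Since $\{Y\}$ is a cut, Condition 7 shows that $Y$ is not wild.

Under $do(x)$, the collection $\mathcal F$ meets all paths that report $0$, so $Y=1$. Under $do(x')$, it meets all paths that report $1$. If another light collection met all paths that report $0$, the two would form a cut, contrary to Condition 7. Hence $Y=0$, and the unit benefits.

The probability that $\mathcal F$ is not light is at most $2^{|V|}\delta$, which completes the proof. ∎

### A.7 Proofs of Propositions 3.8 and 3.9

**Proposition 3.8.** Fix integers $1\le b\le a$ and exogenous variables $U_1,\dots,U_a$. For each set $J\subseteq\{1,\dots,a\}$ of size $a-b+1$, add a separate directed path from $X$ to $Y$. Give it one mediator for each $j\in J$, and make that mediator a child of $U_j$. Let $X$ and $Y$ have only private exogenous parents.

A cut that omits $Y$ contains children of at least $b$ of the $U_j$. Weight $1/b$ on each $U_j$ and weight $1$ on the private parent of $Y$ therefore give $\sigma\le1+a/b$.

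Conversely, $\{Y\}$ is a sealed cut, and so is the set of all children of any $b$ of the $U_j$. Give the first cut weight $1$ and each of the others weight $1/\binom{a-1}{b-1}$. This is feasible for the dual of Program 6 and has value $1+a/b$. Hence $\tau=\sigma=1+a/b$.

For $a=3$ and $b=2$, any two of the three mediator components form a cut. Condition 7 forces weight at least $1$ on two of them and on $\{Y\}$. These weights also suffice, so $\beta=3$. ∎

**Proposition 3.9.** Fix $0<\eta<\min\{\gamma,1-\gamma\}$, and let all variables other than $X$ and $Y$ be wild. Let $X$ be wild with probability $\eta$, and otherwise a private coin of bias $\lambda$. Independently, let $Y$ be wild with probability $Tp/\eta$, and otherwise equal to a fixed constant. By Lemma 3.1(b), the model is compatible with all data.

With the constant $1$, PNS and PN are $O(p)$, and ETT is $1-O(p)$. With the constant $0$, PS and ETT are $O(p)$. In each case, as $\lambda$ varies, the relevant denominator covers $[\eta,\,1-\eta-Tp/\eta]$. This interval contains $\gamma$ for small $p$. ∎
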